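\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\EP{\mathrm{EP}}
\def\PS{\mathrm{PS}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\one{\mathbf{1}}
\def\typ{\mathbf{1}_{\mathrm{typ}}}

\title{Exploration Potential and the Bayes-Optimal Cost of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploration potential was proposed as a measure of how much a reinforcement learning agent still has to explore. We compare it with what the Bayes-optimal agent pays for learning, at finite horizons and prior by prior. We consider episodic Markov decision processes with independent priors, a small Gaussian perturbation of the mean rewards, and transitions that are known up to bounded likelihood ratios. Agents are charged for their regret and for each distinct state-action pair they try. Over $T$ episodes of length $H$, posterior sampling, whose regret is its signed exploration potential, comes within a factor $\exp(O(\sqrt{\log T\log 2H}))$ of the best possible cost, up to terms that are polylogarithmic in the number of states. Without the perturbation, no efficient agent has such a guarantee, under a standard complexity assumption.
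\end{abstract}

\section{Introduction}

Given a prior, the right amount of exploration is the amount done by the Bayes-optimal agent \citep{Duff}. That agent plans over beliefs, which is impractical in all but tiny problems. Practical agents are therefore judged by their worst case. For example, posterior sampling \citep{Strens,Osband} has minimax optimal Bayesian regret in tabular Markov decision processes (MDPs), to leading order and up to logarithms \citep{GooHong}. Such bounds grow polynomially with the number of states. They say little when the prior and the rewards allow a clever agent to ignore nearly all states.

\citet{Leike} introduced \emph{exploration potential} (EP) to capture only the exploration that matters for reward. He showed that, when optimal policies are strongly unique, driving EP to zero is necessary and sufficient for acting optimally in the limit. He asked whether the definition is right and how fast EP ought to vanish. The asymptotic theorem cannot answer this, since it treats an agent that wastes exponentially many episodes like one that wastes none.

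In this paper we give a quantitative answer for MDPs with independent priors. The \emph{cost} of an agent is its regret plus the number of distinct state-action pairs it tries. We show that the cost of posterior sampling, and hence its accumulated EP, exceeds the Bayes-optimal cost by at most a factor that is subpolynomial in $T$ and polylogarithmic in the number of states (Theorem~\ref{thm:main}). In two natural cases the same holds for regret alone (Corollary~\ref{cor:regret}). We do not assume strong uniqueness. Instead we derive a weak form of it from a Gaussian perturbation of the rewards, as in smoothed analysis \citep{SpielmanTeng}. Some condition of this kind is needed: without it, neither EP nor any other efficiently computable quantity can lead to such a guarantee (Theorem~\ref{thm:hard}).

The closest earlier result is for bandits with independent arms. There, Thompson sampling pulls suboptimal arms at most twice as often as any other policy, as conjectured by \citet{GuhaMunagala} and proved by \citet{SellkeValiant}. This does not bound regret, because a competitor may settle for a nearly optimal arm. For MDPs, \citet{KolterNg} approach the Bayes-optimal value outside a number of steps that is polynomial in the number of states. We know of no earlier multiplicative comparison with the Bayes-optimal cost of learning in MDPs whose factor is polylogarithmic in the number of states.

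Our proof borrows three ideas. Resampling the variables that an adaptive algorithm has not read appears in \citet{OSSS} and in \citet{SellkeValiant}. That random perturbations isolate an optimum goes back to \citet{MVV} and \citet{BeierVocking}. Absorbing small estimation errors into large gaps is the clipping idea of \citet{SimchowitzJamieson}. The main new step turns any agent of low cost into a small search that finds almost all \emph{nearly} optimal trajectories. We then show that posterior sampling rarely leaves the region searched.

To see the role of the perturbation, consider a bandit with vastly more arms than rounds and means uniform on $[0,1]$. A good agent settles for an arm whose mean is close to $1$. Posterior sampling keeps looking for the very best arm and has linear regret \citep{RussoSat}. If the means are perturbed by Gaussians of size $\sigma$, then the best arm stands out, and settling also costs at least a constant times $\sigma$ per round. Our theorem says that such a perturbation removes essentially the whole advantage of Bayes-optimal planning, whatever the layout of the MDP.

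\section{Preliminaries and Notation}

The agent plays $T$ \emph{episodes} of $H$ steps. The states are divided into $H$ layers, and the first layer consists of the start state. There are $N$ state-action \emph{pairs} $x=(s,a)$. An \emph{environment} $\mu$ assigns to each pair a mean reward $r_x$ and a distribution $P_x$ on the next layer. Taking $x$ yields $r_x$ plus standard normal noise, and an independent next state drawn from $P_x$. A \emph{policy} $\pi$ maps states to actions. An \emph{agent} $\alpha$ chooses actions using its entire history and private randomness.

We write $V^\pi_\mu$, $V^*_\mu$, $Q^*_\mu$ for the undiscounted value functions, which vanish after the last layer, and $\pi^*_\mu$ for the optimal policy. A value without an argument is taken at the start state. The \emph{gap} of $x=(s,a)$ is $\Delta_\mu(x):=V^*_\mu(s)-Q^*_\mu(x)$. For a \emph{trajectory} $\tau=(x_1,\dots,x_H)$, let $\Delta_\mu(\tau)$ be the sum of its gaps and $p_\mu(\tau)$ the product of its transition probabilities. Then
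\begin{equation}\label{eq:gaps}
V^*_\mu-V^\pi_\mu=\sum_{\tau\text{ follows }\pi}p_\mu(\tau)\,\Delta_\mu(\tau).
\end{equation}
We call $\tau$ \emph{optimal} if it follows $\pi^*_\mu$.

The true environment $\mu$ is drawn from a known prior. Put $M:=2NT$. Throughout Section~\ref{sec:ep} we assume the following, for some $\sigma\in(0,1]$ and $\Gamma\ge1$.
\begin{enumerate}[({A}1)]
\item \emph{Perturbed rewards.} We have $r_x=u_x+\sigma_xz_x$, where $u_x\in[0,1]$, $\sigma_x\in[\sigma,1]$ is a constant, and $z_x$ is standard normal and independent of $(u_x,P_x)$.
\item \emph{Independence.} The \emph{coordinates} $\mu_x:=(u_x,z_x,P_x)$ are independent across pairs.
\item \emph{Comparable transitions.} There is a set $\mathcal P$ of transition kernels, of prior probability at least $1-M^{-40}$, such that $p_\mu(\tau)\le\Gamma p_\nu(\tau)$ for all $\tau$ whenever the kernels of $\mu$ and $\nu$ lie in $\mathcal P$.
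\end{enumerate}
The laws of the $(u_x,P_x)$ are otherwise arbitrary and may differ between pairs. Every known transition kernel satisfies (A3) with $\Gamma=1$. Dirichlet priors on arbitrary supports satisfy it with constant $\Gamma$ if their nonzero parameters exceed a large constant times $H^2\ln M$.

Let $\tau_t$ be the trajectory of episode $t$, let $h_t$ be the history before it, and let $n_t(x)$ be the number of visits to $x$ in $h_t$. The \emph{regret}, \emph{footprint} and \emph{cost} of an agent are
\[
R_T(\alpha):=\E\sum_{t\le T}\Delta_\mu(\tau_t),\qquad
F_T(\alpha):=\E\,\bigl|\{x: n_{T+1}(x)>0\}\bigr|,\qquad
C_T:=R_T+F_T .
\]
Their Bayes-optimal values are $R^*_T:=\inf_\alpha R_T(\alpha)$ and $C^*_T:=\inf_\alpha C_T(\alpha)\ge1$. Let $d_x$ be the probability that $\pi^*_\mu$ visits $x$ in $\mu$, and put
\[
F^\circ_T:=\sum_x\E\min\{1,Td_x\}\ \ge 1 .
\]
Up to a factor $2$, this is the footprint of an agent that knows $\mu$ and acts optimally.

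Set $\ell:=10\sqrt{\ln M}$. We write $A\lesssim B$ if $A\le(H\Gamma\ell/\sigma)^cB$ for an absolute constant $c$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $x=(s,a)$ put $y_x:=(V^*_\mu(s)-u_x-P_xV^*_\mu)/\sigma_x$. We call $\mu$ \emph{typical}, with indicator $\typ$, if its kernel lies in $\mathcal P$, all $|z_x|\le\ell$, and
\begin{equation}\label{eq:typical}
\prod_{x\text{ at }s}\Phi(y_x)\ge e^{-\ell^2/2}\quad\text{for every state }s .
\end{equation}
Given $u$, $P$ and the later layers, this product is the distribution function of $V^*_\mu(s)$ evaluated at $V^*_\mu(s)$, so it is uniform on $[0,1]$. Hence $\mu$ is typical with probability $1-O(M^{-40})$. In a typical environment all values lie in $[-2H\ell,2H\ell]$.

An event is \emph{negligible} if its probability is $O(M^{-30})$. All values are bounded by $H\max_x|r_x|$, which has second moment $O(M^3)$. By Cauchy--Schwarz, a negligible event contributes $O(M^{-13})$ to an expected value. Below, these errors are summed over pairs and episodes and multiplied by factors $\lesssim T$, so their total is $\lesssim1$.

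\section{Exploration Potential in Markov Decision Processes}\label{sec:ep}

\subsection{Definition and Main Result}

Let $\hat V^\pi_t:=\E[V^\pi_\mu\mid h_t]$ be the Bayesian estimate of the value of $\pi$.

\begin{definition}[Signed Exploration Potential]
For $\nu$ drawn from the posterior given $h_t$,
\[
\EP_t:=\E\bigl[V^{\pi^*_\nu}_\nu-\hat V^{\pi^*_\nu}_t\bigm|h_t\bigr].
\]
\end{definition}

This is Leike's definition without the absolute value; we return to the difference in Section~\ref{sec:discussion}. \emph{Posterior sampling} ($\PS$) draws $\nu_t$ from the posterior and follows $\pi_t:=\pi^*_{\nu_t}$ in episode $t$. Its expected regret in that episode is exactly $\EP_t$, so $R_T(\PS)=\sum_{t\le T}\E[\EP_t]$. The likelihood factorizes over pairs, so the coordinates remain independent under the posterior.

\begin{theorem}[Near Bayes-Optimality]\label{thm:main}
Assume (A1)--(A3). For every agent $\alpha$ and every integer $k\ge1$,
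\[
C_T(\PS)=\sum_{t\le T}\E[\EP_t]+F_T(\PS)\ \lesssim\ (8H)^{2k}\,T^{3/k}\,C_T(\alpha).
\]
In particular,
\[
C_T^*\le C_T(\PS)\lesssim\Lambda\,C^*_T,\qquad\text{where }\Lambda:=\exp\bigl(5\sqrt{\ln T\,\ln(8H)}\bigr).
\]
The first bound also holds if $\alpha$ may read the coordinate $\mu_x$ of any pair exactly, at any time, provided that every pair read counts towards its footprint.
\end{theorem}

\begin{corollary}[Regret]\label{cor:regret}
Assume (A1)--(A3).
\begin{enumerate}[(i)]
\item In general, $R_T(\PS)\lesssim\Lambda\,(R^*_T+F^\circ_T)$.
\item If the transitions are known and deterministic, then $R_T(\PS)\lesssim\Lambda\,(R^*_T+1)$.
\item If for every pair there is another pair at the same state with the same prior, then $R_T(\PS)\lesssim\Lambda\,R^*_T$.
\end{enumerate}
\end{corollary}

The proof has two halves. \emph{Necessity} says that every agent has to pay for about as many pairs as posterior sampling tries. \emph{Sufficiency} says that these pairs account for all of its exploration potential. Both rest on a bound on near-ties.

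\subsection{Strong Uniqueness}

\begin{definition}[Close Trajectories and Rivals]
A pair is \emph{$\lambda$-close} if its gap is at most $\lambda$, and a trajectory is $\lambda$-close if all its pairs are. The \emph{rivals} of a $\lambda$-close trajectory are the other $\lambda$-close pairs at its states. A $\lambda$-close trajectory without rivals is \emph{$\lambda$-unique}.
\end{definition}

A $\lambda$-unique trajectory is optimal. Let $g_x(\lambda)$ be the sum of $p_\mu(\tau)$ over the $\lambda$-close trajectories through $x$, and let $g^0_x(\lambda)$ be the same sum over the $\lambda$-unique ones. Then $g^0_x\le d_x\le g_x$. Define
\[
q_x(\lambda):=\frac{g_x(\lambda)-g^0_x(\lambda)}{g_x(\lambda)+1/T}\in[0,1],
\qquad
\lambda_0:=\frac{\sigma}{40H\ell^3}.
\]

\begin{lemma}[Rivals Are Rare]\label{lem:rivals}
For $0<\lambda\le\lambda_0$, every integer $j\ge1$ and every pair $x$,
\begin{align}
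\E\Bigl[\typ\sum_\tau p_\mu(\tau)\one\{\tau\text{ is $\lambda$-close with at least $j$ rivals}\}\Bigr]&\le(\lambda/\lambda_0)^j,\label{eq:rivals}\\
\E[\typ\,q_x(\lambda)]&\le(\lambda/\lambda_0)\,\E\min\{1,Td_x\}.\label{eq:share}
\end{align}
\end{lemma}

\begin{proof}
Condition on $u$ and $P$. The map $r\mapsto Q^*$ is a bijection with inverse $r_x=Q^*(x)-P_xV^*$. It shifts each layer by a function of the later layers, so it preserves volume. Thus $Q^*$ has density
\begin{equation}\label{eq:density}
\prod_x\frac1{\sigma_x}\,\varphi\Bigl(\frac{Q^*(x)-u_x-P_xV^*}{\sigma_x}\Bigr),\qquad V^*(s)=\max_aQ^*(s,a).
\end{equation}

\emph{Optimal trajectories.} Condition also on $V^*$ and $\pi^*$, and suppose that \eqref{eq:typical} holds. This condition is determined by $u,P,V^*$. It implies $y_x\ge-\ell$ and $\sum_{x\text{ at }s}(1-\Phi(y_x))\le\ell^2/2$. By \eqref{eq:density}, the $Q^*$-values of the suboptimal pairs are independent truncated Gaussians. Such a pair is $\lambda$-close with probability
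\[
\frac{\Phi(y_x)-\Phi(y_x-\lambda/\sigma_x)}{\Phi(y_x)} .
\]
If $|y_x|\le\ell$, this is at most $2(\lambda/\sigma)\varphi(y_x)/\Phi(y_x)\le8\ell(\lambda/\sigma)(1-\Phi(y_x))$. Here we used the Mills bound $\varphi(y)\le(|y|+1)(1-\Phi(|y|))$. If $y_x>\ell$, it is at most $4(\lambda/\sigma)\varphi(\ell)\le\lambda/(\sigma N)$. Over the $H$ states of a trajectory, these probabilities sum to at most $5H\ell^3\lambda/\sigma=\lambda/(8\lambda_0)$. So an optimal trajectory has exactly $i$ rivals with conditional probability at most $(\lambda/(8\lambda_0))^i$.

\emph{Close trajectories.} Fix $\tau$, and consider the event that $\mu$ is typical and $\tau$ is $\lambda$-close with exactly $i$ rivals. Split this event according to the set $Y$ of rivals that are optimal at their states. For fixed $Y$, exchange the $Q^*$-value of each member of $Y$ with that of the pair of $\tau$ at the same state. This permutation of coordinates makes $\tau$ optimal. It preserves $V^*$, condition \eqref{eq:typical}, and the set of $\lambda$-close pairs. It moves at most $2i$ of the $z_x$, each by at most $\lambda/\sigma$. Since $|z_x|\le\ell$, the density \eqref{eq:density} decreases by a factor of at most $2^i$. Each image arises from at most $2^i$ sets $Y$.

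Now let $f\ge0$ be a function of $P$ and the set of $\lambda$-close pairs, and suppose that $f\le f^+$ for a function $f^+$ of $P$ and $\pi^*$. The two steps give
\begin{align*}
\E\bigl[\typ f\,\one\{\tau\text{ is $\lambda$-close with at least $j$ rivals}\}\bigr]
&\le\sum_{i\ge j}\Bigl(\frac{4\lambda}{8\lambda_0}\Bigr)^i\,\E\bigl[f^+\one\{\tau\text{ is optimal}\}\bigr]\\
&\le(\lambda/\lambda_0)^j\,\E\bigl[f^+\one\{\tau\text{ is optimal}\}\bigr].
\end{align*}
For \eqref{eq:rivals}, take $f=f^+=p_\mu(\tau)$ and sum over $\tau$. For \eqref{eq:share}, take $j=1$, $f=p_\mu(\tau)/(g_x+1/T)$ and $f^+=p_\mu(\tau)/(d_x+1/T)$, and sum over $\tau\ni x$.
\end{proof}

An agent cannot afford to miss a unique trajectory. We write $\tau\subseteq J$ if all pairs of $\tau$ belong to the set $J$.

\begin{lemma}[Unique Trajectories Are Visited]\label{lem:visited}
Let $J_\alpha$ be the set of pairs that the agent $\alpha$ visits or reads. For $0<\lambda\le1$,
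\begin{equation}\label{eq:visited}
\E\sum_\tau p_\mu(\tau)\one\{\tau\text{ is $\lambda$-unique},\ \tau\not\subseteq J_\alpha\}\le\frac{C_T(\alpha)}{\lambda T}.
\end{equation}
Moreover $F^\circ_T\lesssim C_T(\alpha)$. If $\alpha$ does not read coordinates, then $F_T(\alpha)\lesssim R_T(\alpha)+F^\circ_T$.
\end{lemma}

\begin{proof}
In episode $t$, couple $\tau_t$ with a trajectory of $\pi^*_\mu$ until their actions differ. Suppose that the latter is $\lambda$-unique and contains a pair not yet visited. Then the agent either visits a new pair or incurs a gap larger than $\lambda$. The expected number of such episodes is at most $F_T(\alpha)+R_T(\alpha)/\lambda$. The visited set only grows, so \eqref{eq:visited} follows.

Take $\lambda=\lambda_0/4$. We have $\min\{1,Tg_x\}\le2g_x/(g_x+1/T)\le2q_x+2\min\{1,Tg^0_x\}$. By \eqref{eq:share},
\begin{equation}\label{eq:foot}
\sum_x\E[\typ\min\{1,Tg_x\}]\le\tfrac12F^\circ_T+2\sum_x\E\min\{1,Tg^0_x\}.
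\end{equation}
The left side is at least $F^\circ_T-O(1)$. The last sum is at most $\E|J_\alpha|+T\,\E\sum_{x\notin J_\alpha}g^0_x$, which is at most $(1+H/\lambda)C_T(\alpha)$ by \eqref{eq:visited}. Hence $F^\circ_T\lesssim C_T(\alpha)$.

Finally, the episodes whose trajectory is not $\lambda$-close contribute at most $HR_T(\alpha)/\lambda$ to the footprint. Given $\mu$, the pair $x$ is visited on a $\lambda$-close trajectory with probability at most $\min\{1,Tg_x\}$. The right side of \eqref{eq:foot} is at most $3F^\circ_T$, which gives the last claim.
\end{proof}

\subsection{Necessity}

An agent may well ignore a trajectory that has rivals. To recover these trajectories, we simulate the agent in several perturbed copies of $\mu$.

\begin{definition}[Search]
A \emph{search} is a randomized procedure that reads coordinates $\mu_x$ one at a time. It decides what to read next, and when to stop, from the coordinates already read.
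\end{definition}

Fix an agent $\alpha$ and an integer $k\ge1$, and put
\[
\lambda:=\lambda_0T^{-1/k},\qquad\eta:=\frac{\lambda}{16H},\qquad B:=\bigl\lceil2(8H)^{2k}\ln(2T)\bigr\rceil .
\]

\begin{lemma}[Close Trajectories Can Be Found]\label{lem:search}
There is a search whose set $J$ of read pairs satisfies $\E|J|\le B\,C_T(\alpha)$ and
\[
\E\Bigl[\typ\sum_\tau p_\mu(\tau)\one\{\tau\text{ is $\eta$-close},\ \tau\not\subseteq J\}\Bigr]\le\frac{4B\,C_T(\alpha)}{\eta T}.
\]
\end{lemma}

\begin{proof}
\emph{A perturbation that preserves the prior.} Let $\varepsilon:=1/(32H^2)$. Independently for each $x$, divide the real line into cells of length $\lambda/\sigma_x$, with a uniformly random offset. Let $G$ be the distribution function of a standard normal variable conditioned on the cell that contains $z_x$. Replace $z_x$ by
\[
G^{-1}\bigl((G(z_x)+\varepsilon)\bmod1\bigr).
\]
For each offset, this preserves the normal law. So the resulting environment $\tilde\mu$ has the prior law. It has the same transitions as $\mu$, and $\tilde\mu_x$ can be computed from $\mu_x$.

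Say that $x$ \emph{drops} if $G(z_x)\ge1-\varepsilon$. Fix a typical $\mu$. The position of $z_x$ in its cell is uniform, and the normal density varies by a factor of at most $2$ on the cell. Hence pairs drop independently, each with a probability in $[\varepsilon/2,2\varepsilon]$. If $x$ drops, then $r_x$ decreases by an amount in $[\lambda/2,\lambda]$. Otherwise $r_x$ increases by at most $2\varepsilon\lambda$.

\emph{Making a trajectory unique.} Let $\tau=(x_1,\dots,x_H)$, with states $s_1,\dots,s_H$, be $\eta$-close in $\mu$. Suppose that, as a $\lambda$-close trajectory, it has fewer than $k$ rivals. Let $\pi$ follow $\tau$ at the states of $\tau$ and follow $\pi^*_\mu$ elsewhere. By \eqref{eq:gaps}, applied from $s_i$, we have $V^\pi_\mu(s_i)\ge V^*_\mu(s_i)-\lambda/16$.

Given the set of dropped pairs, let $W_i$ be the expected number of them on a trajectory of $\pi$ from $s_i$. Since $\E W_i\le2\varepsilon H$, Markov's inequality gives $\sum_iW_i\le1/8$ with probability at least $1/2$. The policy $\pi$ never takes a rival, so this event is independent of the event that all rivals drop. Both occur with probability at least $\frac12(\varepsilon/2)^k=\frac12(8H)^{-2k}$. In that case, for every $i$ and every other pair $x$ at $s_i$,
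\[
Q^*_{\tilde\mu}(x_i)\ge V^*_\mu(s_i)-\frac\lambda{16}-\frac\lambda8,
\qquad
Q^*_{\tilde\mu}(x)\le V^*_\mu(s_i)-\frac\lambda2+2\varepsilon H\lambda .
\]
The second inequality holds because $x$ either has dropped or had a gap larger than $\lambda$. The two bounds differ by at least $\lambda/4$, so $\tau$ is $\eta$-unique in $\tilde\mu$.

\emph{The search.} Simulate $\alpha$ for $T$ episodes in each of $B$ independent perturbations of $\mu$, reading $\mu_x$ when it is first needed. Each simulation has the law of an ordinary run of $\alpha$, so $\E|J|\le B\,C_T(\alpha)$.

There are three kinds of $\eta$-close trajectories $\tau\not\subseteq J$. Those with at least $k$ rivals at scale $\lambda$ contribute at most $1/T$, by \eqref{eq:rivals}. Each of the others is $\eta$-unique in none of the perturbations with probability at most $1/T$. The total expected mass of close trajectories in typical environments is at most $2$, by \eqref{eq:rivals} with $j=1$, so this case contributes at most $2/T$. The remaining trajectories are $\eta$-unique in some perturbation and are missed by the simulation there. By \eqref{eq:visited}, they contribute at most $B\,C_T(\alpha)/(\eta T)$.
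\end{proof}

We also need a standard confidence bound. A \emph{posterior sample} is a random environment whose law given $h_t$ is the posterior. Let $b:=9H\ell^2$ and
\[
\delta_x(\nu):=(r^\nu_x+P^\nu_xV^*_\nu)-(r^\mu_x+P^\mu_xV^*_\nu).
\]

\begin{lemma}[Concentration]\label{lem:conc}
If $\nu$ is a posterior sample that is independent of $\mu_x$ given $h_t$, then $|\delta_x(\nu)|\le b/\sqrt{n_t(x)+1}$ with probability $1-O(M^{-40})$.
\end{lemma}

\begin{proof}
For typical environments the case $n_t(x)=0$ is immediate. Otherwise, for an environment $\rho$, let $e(\rho)$ be the difference between $r^\rho_x+P^\rho_xV^*_\rho$ and the average, over the past visits to $x$, of the observed reward plus $V^*_\rho$ at the observed next state. Given a typical $\mu$, the terms of the average in $e(\mu)$ are i.i.d.\ and $3H\ell$-sub-Gaussian. A union bound over the number of visits gives $|e(\mu)|\le3H\ell^2/\sqrt{n_t(x)}$ with probability $1-O(M^{-40})$.

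The same bound holds for every posterior sample $\rho$, because $(h_t,\rho)$ has the law of $(h_t,\mu)$. Apply it to $\nu$, and to $\nu$ with its $x$-coordinate replaced by $\mu_x$. These two environments have the same optimal values on the next layer, so subtracting gives the claim.
\end{proof}

\begin{proposition}[Bound on the Footprint]\label{prop:necessity}
$F_T(\PS)\lesssim(8H)^{2k}\,T^{3/k}\,C_T(\alpha)$.
\end{proposition}

\begin{proof}
Run the search of Lemma~\ref{lem:search} once on $\mu$, with independent randomness, and let $J$ be the set it reads. Put $n_0:=(4Hb/\eta)^2$, and let $K_t:=\{x:n_t(x)+1\ge n_0\}$ be the set of well-known pairs. Let $m_t$ be the probability that $\tau_t$ meets $J\setminus K_t$. A pair is visited at most $n_0$ times before it becomes well known, so
\begin{equation}\label{eq:hits}
\sum_{t\le T}m_t\le n_0\,\E|J| .
\end{equation}
We bound $\Pr(\tau_t\not\subseteq J)$ in terms of $m_t$. Fix $t$, and build two hybrid environments from the coordinates of $\mu$ and $\nu_t$:
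\[
\begin{array}{c|ccc}
 & K_t & J\setminus K_t & \text{elsewhere}\\\hline
\nu' & \nu_t & \mu & \nu_t\\
\mu' & \mu & \mu & \nu_t
\end{array}
\]
Condition on $h_t$, on the randomness of the search, and on the coordinates of $\mu$ in $K_t$. The posterior is a product measure. So, given what the search has read, the remaining coordinates still have their posterior law. Replacing them by those of $\nu_t$ does not change the joint law. It follows that $(\mu',J)$ has the law of $(\mu,J)$. It also follows that $\nu'$ is a posterior sample that is independent, given $h_t$, of the coordinates of $\mu$ in $K_t$.

Since $\nu'$ and $\nu_t$ have the same law, $\E V^*_{\nu'}=\E V^*_{\nu_t}=\E V^{\pi_t}_{\nu_t}$. Therefore
\begin{equation}\label{eq:swap}
\E\bigl[V^*_{\nu'}-V^{\pi_t}_{\nu'}\bigr]
=\E\bigl[V^{\pi_t}_{\nu_t}-V^{\pi_t}_{\nu'}\bigr]
\le4H\ell\,\Gamma m_t+O(M^{-13}).
\end{equation}
The inequality holds because $\nu_t$ and $\nu'$ differ only on $J\setminus K_t$, and $\pi_t$ is at most $\Gamma$ times as likely to meet this set in $\nu_t$ as in $\mu$. By \eqref{eq:gaps}, (A3) and Markov's inequality,
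\[
\Pr\bigl(\Delta_{\nu'}(\tau_t)>\eta/2\bigr)\le\frac{2\Gamma}\eta\bigl(4H\ell\,\Gamma m_t+O(M^{-13})\bigr).
\]

The environments $\nu'$ and $\mu'$ differ only on $K_t$, so
\[
Q^*_{\nu'}(x)-Q^*_{\mu'}(x)=\one\{x\in K_t\}\,\delta_x(\nu')+P^{\mu'}_x\bigl(V^*_{\nu'}-V^*_{\mu'}\bigr).
\]
By Lemma~\ref{lem:conc} and backward induction, their optimal values differ by at most $Hb/\sqrt{n_0}=\eta/4$, outside a negligible event. So $\Delta_{\nu'}(\tau_t)\le\eta/2$ implies that $\tau_t$ is $\eta$-close in $\mu'$.

Given $J$ and typical environments, $\tau_t$ equals a given $\tau$ with probability at most $p_\mu(\tau)\le\Gamma p_{\mu'}(\tau)$. Applying Lemma~\ref{lem:search} to $(\mu',J)$, we obtain
\[
\Pr(\tau_t\not\subseteq J)\le\frac{8H\ell\,\Gamma^2}\eta\,m_t+\frac{4\Gamma B\,C_T(\alpha)}{\eta T}+O\Bigl(\frac{\Gamma}{\eta M^{13}}\Bigr).
\]
Now $F_T(\PS)\le\E|J|+H\sum_t\Pr(\tau_t\not\subseteq J)$. With \eqref{eq:hits}, this gives $F_T(\PS)\lesssim\eta^{-3}B\,C_T(\alpha)$, which is the claim.
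\end{proof}

Equation~\eqref{eq:swap} is the reason that planning ahead does not help much. Its middle term is the part of the exploration potential that lies on the searched pairs. If posterior sampling seldom visits these pairs, then their true values seldom make its trajectory noticeably suboptimal, however cleverly the pairs were chosen.

\subsection{Sufficiency}

The usual confidence argument bounds regret by about $\sqrt{T\,F_T(\PS)}$. That is too weak here. Since rivals are rare, we can remove the factor $\sqrt T$.

\begin{proposition}[Bound on Exploration Potential]\label{prop:sufficiency}
$\sum_{t\le T}\E[\EP_t]=R_T(\PS)\lesssim F_T(\PS)+F^\circ_T$.
\end{proposition}

\begin{proof}
Write $R:=R_T(\PS)$, which is finite, and $\pi:=\pi^*_\mu$. Let $s$ be the first state of $\tau_t$, if any, at which $\pi_t$ and $\pi$ disagree. Since $V^{\pi_t}_{\nu_t}(s)\ge V^\pi_{\nu_t}(s)$, the loss from $s$ onward satisfies
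\[
V^\pi_\mu(s)-V^{\pi_t}_\mu(s)\le\bigl|V^\pi_\mu(s)-V^\pi_{\nu_t}(s)\bigr|+\bigl|V^{\pi_t}_{\nu_t}(s)-V^{\pi_t}_\mu(s)\bigr| .
\]
Exchanging $\mu$ and $\nu_t$ preserves their joint law and turns the first term into the second. By (A3), it changes the probability that the first disagreement is at $s$ by a factor of at most $\Gamma$. By the Bellman equation, the second difference is the expected sum of $\delta_x(\nu_t)$ over the rest of $\tau_t$. With $\kappa:=2\Gamma b$, Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:mistakes}
R\le O(\Gamma)+\E\Bigl[\typ\sum_{t\le T}\sum_x\frac{\kappa\,\one\{x\in\tau_t,\ \tau_t\text{ is not optimal}\}}{\sqrt{n_t(x)+1}}\Bigr].
\end{equation}
Say that $x$ is in \emph{stage} $i$ while $2^i\le n_t(x)+1<2^{i+1}$. It is visited at most $2^i$ times in that stage. Put $\beta_i:=4H\kappa2^{-i/2}$, so that a term of \eqref{eq:mistakes} in stage $i$ is at most $\beta_i/(4H)$. We split the terms into three groups.

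\emph{Stages with $\beta_i>\lambda_0$.} These contain $\lesssim1$ visits to each pair, so they contribute $\lesssim F_T(\PS)$.

\emph{Terms for which $\tau_t$ is not $\beta_i$-close.} Each is at most $\Delta_\mu(\tau_t)/(4H)$, and there are at most $H$ of them per episode. They contribute at most $R/4$.

\emph{The remaining terms.} Condition on $\mu$, $h_t$ and $\nu_t$. Let $x$ be in a stage $i$ with $\beta_i\le\lambda_0$, and abbreviate $g=g_x(\beta_i)$ and $g^0=g^0_x(\beta_i)$. Let $v$ be the probability that $\tau_t$ contains $x$. Let $v'$ be the probability that, in addition, $\tau_t$ is $\beta_i$-close and not optimal. Such a trajectory has a rival, so $v'\le\min\{v,\,g-g^0\}$.

For an optimal trajectory $\tau$, let $e_t(\tau)$ be the gap of the action of $\pi_t$ at the first state where it disagrees with $\tau$, or $0$ if there is none. Put $\rho_{t,x}:=\sum p_\mu(\tau)e_t(\tau)$, where the sum is over optimal $\tau\ni x$. By \eqref{eq:gaps},
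\begin{equation}\label{eq:charge}
\sum_x\rho_{t,x}\le H\,(V^*_\mu-V^{\pi_t}_\mu).
\end{equation}
A $\beta_i$-unique trajectory either follows $\pi_t$ or has $e_t(\tau)>\beta_i$. Hence $g^0\le v+\rho_{t,x}/\beta_i$, and
\[
v'\Bigl(g+\frac1T\Bigr)=v'(g-g^0)+v'\Bigl(g^0+\frac1T\Bigr)\le(g-g^0)\Bigl(2v+\frac{\rho_{t,x}}{\beta_i}+\frac1T\Bigr).
\]
Since $q_x\le1$, the conditional expectation of the term is at most
\[
\frac{\beta_i}{4H}\,v'\le\frac{\beta_i}{4H}\,q_x(\beta_i)\Bigl(2v+\frac1T\Bigr)+\frac{\rho_{t,x}}{4H}.
\]
By \eqref{eq:charge}, the last summands contribute at most $R/4$ in total. Given $\mu$, the expected sum of $2v+1/T$ over the episodes in which $x$ is in stage $i$ is at most $3\cdot2^i$. By \eqref{eq:share}, the first summands of stage $i$ therefore contribute, over all pairs, at most
\[
3\cdot2^i\,\frac{\beta_i}{4H}\,\frac{\beta_i}{\lambda_0}\,F^\circ_T=\frac{12H\kappa^2}{\lambda_0}\,F^\circ_T .
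\]
There are at most $1+\log_2T$ stages. Moving $R/2$ to the left side of \eqref{eq:mistakes} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:sufficiency}, $C_T(\PS)\lesssim F_T(\PS)+F^\circ_T$. Proposition~\ref{prop:necessity} bounds the first term and Lemma~\ref{lem:visited} bounds the second. Both apply to agents that read coordinates. For the bound with $\Lambda$, take $k=\max\{1,\lceil\sqrt{\ln T/\ln(8H)}\,\rceil\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Part (i) follows from Theorem~\ref{thm:main} and the last claim of Lemma~\ref{lem:visited}. In part (ii), $F^\circ_T=H$.

For (iii) it suffices to show that $F_T(\alpha)\le5R_T(\alpha)/\sigma$ for every agent. At the first visit to a state, let $x$ be the chosen pair and $x'$ another pair there with the same prior. Neither has been observed. So $Q^*(x')-Q^*(x)$ is $\sigma_x(z_{x'}-z_x)$ plus an independent variable of mean zero. By Jensen's inequality, the expected gap of $x$ is at least $\sigma/\sqrt\pi$. Thus the expected number of visited states, and hence of visited pairs with gap zero, is at most $\sqrt\pi R_T(\alpha)/\sigma$.

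The expected number of visited pairs with gap larger than $\sigma$ is at most $R_T(\alpha)/\sigma$. Finally, whether $x$ is ever visited does not depend on $z_x$. Given everything else, $0<\Delta_\mu(x)\le\sigma$ confines $z_x$ to an interval of length at most $1$. So these pairs contribute at most $F_T(\alpha)/\sqrt{2\pi}$. Adding the three bounds and rearranging gives the claim.
\end{proof}

\section{Exploration without Strong Uniqueness}

The bandit in the introduction shows that posterior sampling needs the perturbation. One might hope that a better potential would not. We now rule this out for every efficient agent.

\begin{theorem}[Hardness]\label{thm:hard}
Let $0<\delta<1$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$. No agent $\alpha$ that is given the prior and runs in time polynomial in $N$ and $T$ satisfies
\[
R_T(\alpha)\le2^{(\log NT)^{1-\delta}}\,C^*_T
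\]
for all independent priors. This holds even if $H=3$, the transitions are known, and each mean reward is either zero or uniform on $\{0,1\}$.
\end{theorem}

We use the hardness of label cover \citep{Raz,AroraLund}. An instance consists of a regular bipartite graph $(V,E)$, an alphabet, and a nonempty set of allowed pairs of letters for each edge. Under our assumption, no randomized polynomial-time algorithm distinguishes the following two cases on instances of size $n$. In the first, some assignment of letters to vertices satisfies all edges. In the second, every assignment satisfies at most a fraction $\zeta:=2^{-(\log n)^{1-\delta/2}}$ of them. The passage from assignments to sets of labels below is standard \citep[see][]{Kortsarz}.

\begin{proof}
Put $g:=\lfloor\zeta^{-1/2}/17\rfloor$, $m:=|E|$ and $T:=4g|V|m$. A \emph{label} is a vertex together with a letter. Each label owns $m$ states in the third layer, called \emph{locks}. A lock has $\lceil\log_2T\rceil$ actions, whose mean rewards are independent and uniform on $\{0,1\}$. All other mean rewards are zero. The start state leads to a uniformly random edge. There the agent chooses an allowed pair, and moves to a uniformly random one of the $2m$ locks of its two labels. Note that $1-1/T\le\E V^*_\mu\le1$.

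In the first case, follow a satisfying assignment. At each of its $|V|m$ locks, try every action $O(\log T)$ times, and then keep to the empirically best one. That action has mean $1$ with probability at least $1-2/T$. Hence $C^*_T=O(|V|m\log^2T)$.

In the second case, every set of at most $g|V|$ labels contains an allowed pair for fewer than half of the edges. Indeed, the vertices with more than $8g$ labels in the set touch at most a quarter of the edges. If half of the edges were covered, then choosing a random label from the set at each vertex would satisfy an expected fraction of at least $1/(256g^2)>\zeta$.

Call a label \emph{open} once half of its locks have been visited, and let $Y$ be the final number of visited locks. While at most $T/8$ locks have been visited, at most $g|V|$ labels are open. The next episode then reaches a new lock with probability at least $1/8$, whatever the agent does. So $\E Y\ge(T/8)\Pr(Y\le T/8)$. Also $\E Y\ge(T/8)\Pr(Y>T/8)$, and therefore $\E Y\ge T/16$. The expected reward at a new lock is $1/2$, so
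\[
R^*_T\ge T/32-1=g|V|m/8-1 .
\]
Since $NT$ is polynomial in $n$, the ratio between the two cases exceeds $2^{(\log NT)^{1-\delta}}$ by an unbounded factor. We can estimate $R_T(\alpha)$ in polynomial time by sampling environments and simulating $\alpha$. An agent with the stated guarantee would therefore distinguish the two cases.
\end{proof}

\section{Discussion}\label{sec:discussion}

For fixed $H$, $\sigma$ and $\Gamma$, the factor in Theorem~\ref{thm:main} is $\exp(O(\sqrt{\log NT}))$. Theorem~\ref{thm:hard} excludes such a factor when $\sigma=0$. So uniqueness of the optimal policy, which entered Leike's necessity theorem as a technical condition, marks a real boundary for efficient reward-directed exploration.

Our results also give a rate for the original definition of EP, with the absolute value. By Jensen's inequality and Lemma~\ref{lem:conc}, its expectation in episode $t$ is at most $\E\sum_{x\in\tau_t}b/\sqrt{n_t(x)+1}+O(M^{-13})$. By Cauchy--Schwarz, its average over $T$ episodes of posterior sampling is
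\[
\lesssim\sqrt{F_T(\PS)/T}\ \lesssim\ \sqrt{\Lambda\,C^*_T/T}.
\]
This is the square-root law seen in Leike's bandit experiments, with the Bayes-optimal cost in place of the size of the environment.

The other two assumptions cannot simply be dropped for this agent. With correlated priors, posterior sampling ignores informative actions that are never optimal \citep{RussoIDS}. For (A3), take $H=2$, $T=n^2$ and all $\sigma_x=1/(100\ell)$. The start state has a safe action worth $3/2$ in total, and $n$ doors worth $1$ each. Each door leads to a common hub with prior probability $1/n$, and to a worthless state otherwise. A shortcut worth $0$ surely leads to the hub. The hub is worth $1$ with prior probability $1/n$, and $0$ otherwise. An agent that inspects the hub first, and tries the doors only if the hub is good, has polylogarithmic cost. Posterior sampling opens a new door with probability of order $1/n$ per episode, until it has seen the hub or opened half of the doors. Its footprint is of order $n$.

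Our guarantee falls short of a polylogarithmic ratio for regret alone, and several questions remain. Can $\Lambda$ be replaced by a power of $H\log T$? Can the term $F^\circ_T$ be removed from Corollary~\ref{cor:regret}(i)? Can an agent that actively reduces EP handle correlated rewards, or arbitrary unknown transitions, with a comparable ratio?

\end{document}
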